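# Limits of a Passive Distributed Coherent Quantum Observer with Lossy Optical Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a distributed coherent quantum observer made from one parametric amplifier and a network of passive cavities can perform when its optical links are lossy. Delays are neglected, and the mirror rates, detunings, link phases and output gains may be chosen freely. For every connected graph, we find the best constant $K$ in a bound $K/T$ on the mean square time averaged consensus error, to within a factor of $4.5$. The answer is given by an embedding of the graph in hyperbolic space, and a semidefinite program produces the corresponding observer. For exponentially weighted averages, the optimal variance is found exactly on trees and to within a factor of two on all graphs. On a chain of $N$ elements with link attenuation $\lambda$, the optimal $K$ grows as $e^{\lambda N}$. For the chain of Petersen and Huntington it grows at least as $e^{\gamma N}$, whatever the mirrors, where $\gamma\sim\sqrt\lambda$ for small $\lambda$.

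## I. Introduction

This paper takes up the distributed quantum observer of Petersen and Huntington [1] and asks how far it can be improved when light is lost between its elements. Direct coupling coherent observers were introduced in [2]. They were extended to chains in [3] and to general graphs in [4], where the time average of the output of every element converges to a given plant variable. The paper [1] gives an optical implementation in which one non-degenerate parametric amplifier (NDPA) realizes the plant and the first element. The other elements are passive cavities joined by two-way optical links. The networks in [1], [3], [4] are all lossless.

With a single active element, lost light cannot be replaced. We therefore fix the graph, the link losses and the strength $g$ of the coupling to the plant, and we optimize all the remaining parameters. Let $\sigma^2$ be the variance of the plant variable. Let $K^*$ be the infimum of the constants $K$ for which some observer, started in vacuum, has mean square time averaged error at most $K/T$ at every element and for every averaging time $T$. We show that

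$$
\frac{2}{\pi}\,\frac{\sigma}{g}\cosh\theta\;\le\;K^*\;\le\;2\sqrt2\,\frac{\sigma}{g}\cosh\theta .
$$

Here $\theta$ is defined by placing the graph in hyperbolic space, with the attenuation of each link as a bound on its length. For exponentially weighted averages, the optimal normalized variance lies between $\cosh2\theta$ and $e^{2\theta}$, and it equals $e^{2\theta}$ on every tree. These results also identify the best way to connect the elements. If each link has amplitude transmission $e^{-\lambda}$ and each cavity has at most $\Delta\ge3$ links, the smallest $K^*$ has order $N^{1/2+\lambda/\ln(\Delta-1)}$.

The design of [1] is exponentially far from optimal even among chains. Its convergence proof rests on a positive definite Hamiltonian. We show that, with the link phases of [1], this property forces an attenuation of about $\sqrt\lambda$ per element in place of $\lambda$. For 200 elements and a power loss of 1% per pass, the normalized variance exceeds $10^{10}$ for every design in [1]. The same components with other mirror rates and detunings achieve $7.4$.

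Several ideas used here come from elsewhere. Discounted criteria for directly coupled observers appear in [5]. Our normalized variance is the noise factor of Friis [6], and for one output at the end of a chain its minimum is the classical noise factor of a matched attenuator. The difficulty here is that one network must serve all of its elements, each of which loads the others. Hyperbolic geometry is familiar in impedance matching [7]. Our semidefinite program is related to effective resistance minimization [8], and its dual is a hyperbolic analogue of the Euclidean embedding duality in [9]. The general lower bound resembles the adversary method [10], and the bound for trees uses Weyl circles [11]. Square root dependence on loss at a band edge is known for periodic media [12]. We obtain it for nonuniform chains using the exponential weights of [13]. Limits for lossy quantum broadcast networks such as [14] concern entanglement and key rates, which is a different task. We are not aware of earlier bounds for the problem studied here.

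As in [1], we neglect propagation delays and do not model a measurement of the outputs. Loss occurs only in the links. The upper bounds are infima, with no limit on mirror rates or output gains. On graphs with cycles, we do not close the gap between $\cosh2\theta$ and $e^{2\theta}$.

## II. Quantum Linear Systems with Lossy Links

Consider a connected graph with nodes $1,\dots,N$, where $N\ge2$. Node $i$ is a cavity with quadratures satisfying $[q_i,p_i]=2\imath$, and we write $a_i=q_i+\imath p_i$. For an operator $X$, we set $\operatorname{Re}X=(X+X^*)/2$. The vectors $e_j$ form the standard basis, $\mathbf 1$ is the vector of ones, and matrix inequalities refer to the semidefinite order.

Each edge $\{i,k\}$ is a two-way link with power transmissivity $\eta_{ik}=e^{-2\lambda_{ik}}$ in each direction, where $0<\lambda_{ik}<\infty$. Cavity $i$ has a detuning $\omega_i\in\mathbb R$ and meets this link at a mirror with rate $\kappa_{ik}\ge0$. Light travelling from $i$ to $k$ is multiplied by $\tau_{ik}=e^{-\lambda_{ik}+\imath\phi_{ik}}$. The quantum stochastic differential equations are

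$$
\begin{aligned}
da_i&=-2\imath\omega_ia_i\,dt-\sum_k\Big(\tfrac12\kappa_{ik}a_i\,dt+\sqrt{\kappa_{ik}}\,dw_{ik}\Big),\\
dy_{ik}&=\sqrt{\kappa_{ik}}\,a_i\,dt+dw_{ik},\\
dw_{ki}&=\tau_{ik}\,dy_{ik}+\sqrt{1-\eta_{ik}}\,dv_{ki};
\end{aligned}\tag{1}
$$

see, e.g., [15]. The $v_{ik}$ are independent vacuum fields whose quadratures have unit intensity. The network of [1] is the lossless chain with $\phi_{i,i+1}=\pi$ and $\phi_{i+1,i}=0$.

For the link $\{i,k\}$, put

$$
S=\begin{bmatrix}0&\tau_{ki}\\ \tau_{ik}&0\end{bmatrix},\qquad D=\operatorname{diag}(\sqrt{\kappa_{ik}},\sqrt{\kappa_{ki}}).
$$

Eliminating $w$ and $y$ from (1) gives $da=-Ma\,dt+B\,dv$, where

$$
M=2\imath\operatorname{diag}(\omega_i)+\sum_{\{i,k\}}M_{\{i,k\}},\qquad M_{\{i,k\}}=\tfrac12D(I+S)(I-S)^{-1}D. \tag{2}
$$

The block $M_{\{i,k\}}$ occupies rows and columns $i,k$. The corresponding block of $B$ is $-\sqrt{1-\eta_{ik}}\,D(I-S)^{-1}$.

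**Remark 1.** We have $|M_{ik}|=|M_{ki}|$, and $M^T$ is again of the form (2), with $\phi_{ik}$ and $\phi_{ki}$ exchanged. Also, $SS^\dagger=\eta_{ik}I$ gives $BB^\dagger=M+M^\dagger$. Hence the vacuum state is stationary. In this state, the symmetrized correlation of $\operatorname{Re}(ca_j)$ at times $t\ge t'$ is $|c|^2\operatorname{Re}(e^{-M(t-t')})_{jj}$.

## III. Passive Distributed Coherent Quantum Observers

The plant and its coupling are those of [1]. The plant has no Hamiltonian of its own and is coupled to the first cavity by the Hamiltonian $z_p\,\beta^T[q_1\ p_1]^T$, where $z_p$ is a plant quadrature and $0\neq\beta\in\mathbb R^2$. Thus $z_p$ is constant. After a common phase rotation of all cavities and fields,

$$
da=-Ma\,dt+g\,e_1z_p\,dt+B\,dv,\qquad z_{oj}=\operatorname{Re}(c_ja_j), \tag{3}
$$

where $g=2\|\beta\|$. The graph, the losses and $g$ are given. An *observer* is a choice of the $\kappa_{ik}$, $\omega_i$, $\phi_{ik}$ and $c_j\in\mathbb C$. We assume that $\langle z_p\rangle=0$ and $\langle z_p^2\rangle=\sigma^2>0$. Unless stated otherwise, the cavities start in vacuum.

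**Definition 1.** The *error constant* of an observer is

$$
K=\sup_{T>0}\ \max_j\ T\Big\langle\Big(z_p-\frac1T\int_0^Tz_{oj}(t)\,dt\Big)^2\Big\rangle .
$$

Its infimum over all observers is denoted by $K^*$.

A finite $K$ implies time averaged consensus in mean square. We also use the weighted averages $\hat z_j=s\int_0^\infty e^{-st}z_{oj}(t)\,dt$, where $s>0$. Let $G=(sI+M)^{-1}$. By (3) and Remark 1, $\hat z_j$ is the sum of $m_jz_p$, with $m_j=g\operatorname{Re}(c_jG_{j1})$, and an independent zero mean noise of variance $s|c_j|^2\operatorname{Re}G_{jj}$. For a given $m_j$, the least value of this variance is $m_j^2(s/g)^2F_j(s)$, where

$$
F_j(s)=\frac{\operatorname{Re}G_{jj}}{s|G_{j1}|^2}. \tag{4}
$$

We call $F_j(s)$ the *noise factor* of element $j$, and we set it to $\infty$ if $G_{j1}=0$. Let $F^*(s)$ be the infimum of $\max_jF_j(s)$ over all observers.

**Lemma 1.** *If an observer satisfies $\max_jF_j(s)\ge\Phi>0$ for all $s>0$, then $K\ge2\sigma\sqrt\Phi/(\pi g)$.*

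*Proof.* Let $\varepsilon_j(T)$ be the time averaged error in Definition 1. Integration by parts gives $z_p-\hat z_j=s^2\int_0^\infty Te^{-sT}\varepsilon_j(T)\,dT$. By Minkowski's inequality,

$$
\langle(z_p-\hat z_j)^2\rangle\le K\Big(s^2\int_0^\infty T^{1/2}e^{-sT}dT\Big)^2=\frac{\pi Ks}{4}.
$$

Take $s=g\sigma/\sqrt\Phi$ and choose $j$ with $F_j(s)\ge\Phi$. The left side is then at least $\sigma^2(1-m_j)^2+\sigma^2m_j^2\ge\sigma^2/2$. ∎

We now define the quantity which governs $K^*$ and $F^*$. Label the coordinates of $\mathbb R^{N-1}$ by $2,\dots,N$, and give this space the hyperbolic metric $d$ defined by

$$
\cosh d(r,r')=\sqrt{1+\|r\|^2}\sqrt{1+\|r'\|^2}-r^Tr'.
$$

If $\Pi$ is a linear subspace and $r_\perp$ is the component of $r$ orthogonal to it, minimizing over $r'\in\Pi$ gives

$$
\sinh d(r,\Pi)=\|r_\perp\|. \tag{5}
$$

For vectors $f,f'$ and scalars $\psi,\psi'>0$, the arithmetic-geometric mean inequality gives

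$$
\cosh d\Big(\frac f\psi,\frac{f'}{\psi'}\Big)\le\frac{\psi^2+\psi'^2+\|f-f'\|^2}{2\psi\psi'}, \tag{6}
$$

with equality when $\psi^2+\|f\|^2=\psi'^2+\|f'\|^2$.

**Definition 2.** A *placement* consists of points $r_1,\dots,r_N\in\mathbb R^{N-1}$ such that $d(r_i,r_k)\le\lambda_{ik}$ for every link and $e_j^Tr_j=0$ for $j=2,\dots,N$. The *depth* $\theta$ of the network is the largest value of $d(0,r_1)$ over all placements.

Thus each node $j\ge2$ slides on its own coordinate hyperplane, while node 1 is pulled as far as possible from their common point. By (5) and connectivity, the set of placements is compact, so the maximum exists. It is positive, since we may take $r_1$ small and all other points zero.

## IV. Lower Bounds for a Distributed Quantum Observer

The lower bounds follow from a dissipation inequality with matrix weights. For vectors $X_1,\dots,X_N$ of a common length, write $(MX)_i=\sum_kM_{ik}X_k$.

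**Lemma 2.** *Let $C_1,\dots,C_N$ be real symmetric matrices such that $\eta_{ik}C_k\le C_i$ for every ordered pair of neighbours. Then, for all complex vectors $X_1,\dots,X_N$,*

$$
\sum_i\operatorname{Re}X_i^\dagger C_i(MX)_i\ge0 .
$$

*The same holds for $M^T$, and for each link block of either matrix.*

*Proof.* The detunings contribute zero. For the link $\{i,k\}$, define $(o_i,o_k)=(I-S)^{-1}D(X_i,X_k)$. Then

$$
\sqrt{\kappa_{ik}}X_i=o_i-\tau_{ki}o_k,\qquad (M_{\{i,k\}}X)_i=\tfrac12\sqrt{\kappa_{ik}}\,(o_i+\tau_{ki}o_k),
$$

and likewise at $k$. The link therefore contributes

$$
\tfrac12o_i^\dagger(C_i-\eta_{ik}C_k)o_i+\tfrac12o_k^\dagger(C_k-\eta_{ik}C_i)o_k\ge0 .
$$

Remark 1 gives the statement for $M^T$. ∎

Fix an optimal placement, write $r_1=n\sinh\theta$ with $\|n\|=1$, and let

$$
C_i=I+2r_ir_i^T .
$$

For a real unit vector $\zeta$, (5) gives $\zeta^TC_i\zeta=\cosh\big(2d(r_i,\zeta^\perp)\big)$. The distance to $\zeta^\perp$ changes by at most $\lambda_{ik}$ along a link, so these matrices satisfy the hypothesis of Lemma 2. Moreover,

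$$
C_je_j=e_j\quad(j\ge2),\qquad n^TC_1n=\cosh2\theta. \tag{7}
$$

We first bound the noise factors, which we may assume are all finite. Define $x^{(j)}\in\mathbb C^N$ by $x^{(j)}_i=G_{ji}/G_{j1}$, and put $b_j=1/G_{j1}$. Then

$$
(sI+M^T)x^{(j)}=b_je_j,\qquad x_1^{(j)}=1,\qquad \operatorname{Re}\big(\bar x_j^{(j)}b_j\big)=sF_j(s). \tag{8}
$$

Collect these solutions into the vectors $X_i=(n_jx_i^{(j)})_{j=2}^N$, so that $X_1=n$. The vector $sX_i+(M^TX)_i$ is zero for $i=1$ and equals $n_ib_ie_i$ for $i\ge2$. Using (7), (8) and Lemma 2,

$$
s\sum_{j\ge2}n_j^2F_j(s)=\sum_i\operatorname{Re}X_i^\dagger C_i\big(sX_i+(M^TX)_i\big)\ge s\,n^TC_1n=s\cosh2\theta. \tag{9}
$$

The same weights apply to time varying observers. Let $M$ and $B$ depend on time, and consider the estimates $\tilde z_j=\operatorname{Re}\int_0^Tc_j(t)a_j(t)\,dt$. Now let $x^{(j)}(t)$ solve

$$
\dot x^{(j)}=M^Tx^{(j)}-c_j(t)e_j,\qquad x^{(j)}(T)=0 .
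$$

Integrating $d(x^{(j)T}a)$ gives

$$
\tilde z_j=m_jz_p+\operatorname{Re}\big(x^{(j)}(0)^Ta(0)\big)+\operatorname{Re}\int_0^Tx^{(j)T}B\,dv,\qquad m_j=g\operatorname{Re}\int_0^Tx_1^{(j)}dt .
$$

By Remark 1, the field term has variance $\mathcal N_j=2\int_0^T\operatorname{Re}\,x^{(j)\dagger}M^Tx^{(j)}dt$, and the integrand is nonnegative. If the plant, cavities and fields are initially independent, then

$$
\langle(z_p-\tilde z_j)^2\rangle\ge\sigma^2(1-m_j)^2+\mathcal N_j .
$$

Form $X_i(t)$ as before and put $\Psi=\sum_iX_i^\dagger(C_i-I)X_i$. By (7), the terms $c_j(t)$ do not appear in $\dot\Psi$. Lemma 2 then gives $\dot\Psi\ge-2\sum_i\operatorname{Re}X_i^\dagger(M^TX)_i$. Since $\Psi(T)=0$,

$$
2\sinh^2\theta\,|n^TX_1(t)|^2\le\Psi(t)\le\sum_jn_j^2\mathcal N_j,\qquad 0\le t\le T .
$$

Let $m=\sum_jn_j^2m_j=g\operatorname{Re}\int_0^Tn^TX_1\,dt$. Averaging the errors with the weights $n_j^2$ and using convexity, we find that the largest error is at least

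$$
\sigma^2(1-m)^2+\frac{2m^2\sinh^2\theta}{g^2T^2}.
$$

Minimizing over $m$ and recalling (9), we arrive at the following result.

**Theorem 1.** *Every observer satisfies $\max_jF_j(s)\ge\cosh2\theta$ for all $s>0$.*

*Furthermore, keep $g$ and the losses fixed, but let the rates, detunings, phases and gains be piecewise continuous functions of time. Let the cavities start in any state independent of the plant and the fields. Then, for every $T>0$,*

$$
\max_j\ \langle(z_p-\tilde z_j)^2\rangle\ge\Big(\frac1{\sigma^2}+\frac{g^2T^2}{2\sinh^2\theta}\Big)^{-1}.
$$

The first bound can be sharpened when the graph is a tree. Root the tree at node 1, and define numbers $\theta_i\ge0$ from the leaves upwards by

$$
\sinh^2\theta_i=\sum_{k\text{ child of }i}\sinh^2(\lambda_{ik}+\theta_k). \tag{10}
$$

**Lemma 3.** *On a tree, $\theta\le\theta_1$, and every observer satisfies $\max_jF_j(s)\ge e^{2\theta_1}$ for all $s>0$.*

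*Proof.* Let $\mathcal T_i$ be the subtree formed by $i$ and its descendants. In any placement, let $\vartheta_i$ be the distance from $r_i$ to the subspace on which the coordinates in $\mathcal T_i\setminus\{i\}$ vanish. Since $e_k^Tr_k=0$, the point $r_k$ is at distance $\vartheta_k$ from the subspace on which all coordinates in $\mathcal T_k$ vanish. By (5) and the triangle inequality, $\sinh^2\vartheta_i\le\sum_k\sinh^2(\lambda_{ik}+\vartheta_k)$, where the sum is over the children of $i$. Hence $\theta\le\theta_1$.

For the second claim we may assume that all rates are positive, since otherwise some $F_j$ is infinite. For a child $k$ of $i$, the *branch* $\mathcal B_k$ is $\mathcal T_k$ together with the link $\{i,k\}$. Let $A$ be the part of $sI+M^T$ belonging to $\mathcal T_i$ or to $\mathcal B_k$. In the case of a branch, we omit the term $s+2\imath\omega_i$. For a node $j$ of $\mathcal T_i$ or $\mathcal T_k$ respectively, consider

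$$
Ax=be_j-We_i,\qquad x_i=V. \tag{11}
$$

The nodes off the path from $i$ to $j$ can be eliminated, because their submatrix has a positive definite Hermitian part. This changes only the diagonal entries on the path. Solving successively along the path shows that $(V,W)\in\mathbb C^2$ determines $(x,b)$ uniquely. The determinant of the map $(V,W)\mapsto(x_j,b)$ has modulus equal to the product of the ratios $|M_{ll'}|/|M_{l'l}|$ over the links of the path, which is one. Hence the Hermitian form $Q(V,W)=\operatorname{Re}(\bar x_jb)$ has determinant $-1/4$.

For a branch, $Q(0,1)=\operatorname{Re}x^\dagger Ax>0$. It follows that

$$
Q(V,W)=\frac{|W+\xi V|^2-\rho^2|V|^2}{2\rho} \tag{12}
$$

for some $\rho>0$ and $\xi\in\mathbb C$. Completing the square shows that a form (12) satisfies

$$
Q\ge e^{2\vartheta}\operatorname{Re}(\bar VW)\ \text{ for all }V,W\quad\Longleftrightarrow\quad\operatorname{Re}\xi\ge\rho\cosh2\vartheta. \tag{13}
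$$

We prove by induction that each $\mathcal T_i$ contains a node $j$ for which $Q\ge e^{2\theta_i}\operatorname{Re}(\bar VW)$. At a leaf, $Q=s|V|^2+\operatorname{Re}(\bar VW)$, so the claim holds.

Suppose that it holds for each child $k$ of $i$, and use the corresponding node $j$ in $\mathcal B_k$. A solution of (11) on $\mathcal B_k$ restricts to a solution on $\mathcal T_k$, with data $(V',W')$ say. Lemma 2, applied to the link with the scalars $C_k=1$ and $C_i=e^{2\lambda_{ik}}$, gives $\operatorname{Re}(\bar V'W')\ge e^{2\lambda_{ik}}\operatorname{Re}(\bar VW)$. By (13), the parameters of the branch satisfy

$$
\operatorname{Re}\xi_k\ge\rho_k\cosh\big(2(\lambda_{ik}+\theta_k)\big).
$$

When $b=0$, eliminating $\mathcal T_k$ gives $W=-Y_kV$ for some number $Y_k$. In this case $Q=0$, so $|Y_k-\xi_k|=\rho_k$. Therefore

$$
\operatorname{Re}Y_k\ge2\rho_k\sinh^2(\lambda_{ik}+\theta_k).
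$$

Now choose the child $k$ with the smallest $\rho_k$, and use its node $j$ in $\mathcal T_i$. The resulting form is (12) with $\rho=\rho_k$ and $\xi=s+2\imath\omega_i+\xi_k+\sum_{l\ne k}Y_l$, where $l$ runs over the children of $i$. Hence

$$
\operatorname{Re}\xi\ge s+\rho\Big(1+2\sum_l\sinh^2(\lambda_{il}+\theta_l)\Big)=s+\rho\cosh2\theta_i .
$$

By (13), this completes the induction.

At the root, (8) is (11) with $V=1$ and $W=0$. Thus

$$
sF_j(s)=\frac{|\xi|^2-\rho^2}{2\rho}\ge s\cosh2\theta_1+\frac{s^2+\rho^2\sinh^22\theta_1}{2\rho}\ge se^{2\theta_1}. \qquad ∎
$$

## V. Implementation of a Near Optimal Quantum Observer

The mirror rates will be obtained from a semidefinite program. Given link weights $h_{ik}=h_{ki}\ge0$, define symmetric matrices $L$ and $\hat L$ by

$$
x^TLx=\sum_{\{i,k\}}h_{ik}(x_i-x_k)^2,\qquad x^T\hat Lx=\sum_{\{i,k\}}h_{ik}\big(x_i^2+x_k^2-2x_ix_k\cosh\lambda_{ik}\big).
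$$

A subscript $0$ denotes deletion of the first row and column. The program, in the variables $P$ and $h_{ik}\ge0$, is

$$
\text{minimize }P\quad\text{subject to}\quad \hat L+Pe_1e_1^T\ge0,\qquad L_0\ge e_je_j^T\quad(j=2,\dots,N). \tag{14}
$$

**Lemma 4.** *The program (14) is strictly feasible, and its value is $\sinh^2\theta$.*

*Proof.* Take a spanning tree rooted at node 1, and let $l_i$ be the level of node $i$. Give the link from $i$ to its parent the weight $\epsilon^{l_i}$, and give all other links the weight $\epsilon^N$. After row and column $i$ are multiplied by $\epsilon^{-l_i/2}$ for each $i$, the matrix $\hat L_0$ tends to $I$ as $\epsilon\to0$. Thus $\hat L_0>0$ for small $\epsilon$. Also $L_0>0$ by connectivity. Scaling up the weights and then taking $P$ large gives strict feasibility.

Every feasible $P$ satisfies $P\ge-\mathbf 1^T\hat L\mathbf 1\ge0$. A strictly feasible semidefinite program which is bounded below has the same value as its dual [16]. The dual variables here are $N\times N$ matrices $Z,Z_2,\dots,Z_N\ge0$, where $Z_{11}=1$ and each $Z_j$ has zero first row and column. The dual maximizes $\sum_j(Z_j)_{jj}$ subject to

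$$
\sum_j\big((Z_j)_{ii}+(Z_j)_{kk}-2(Z_j)_{ik}\big)+Z_{ii}+Z_{kk}\le2Z_{ik}\cosh\lambda_{ik} \tag{15}
$$

for every link.

Given a dual feasible point, put $\psi_i=\sqrt{Z_{ii}}$, and define $f_i\in\mathbb R^{N-1}$ by $e_j^Tf_i=\sqrt{(Z_j)_{jj}}-\sqrt{(Z_j)_{ii}}$. By the Cauchy–Schwarz inequality, (15) implies

$$
\|f_i-f_k\|^2+\psi_i^2+\psi_k^2\le2\psi_i\psi_k\cosh\lambda_{ik}.
$$

Since $\psi_1=1$ and the graph is connected, all $\psi_i$ are positive. By (6), the points $r_i=f_i/\psi_i$ form a placement. The dual objective equals $\|r_1\|^2$, which is at most $\sinh^2\theta$.

Conversely, take an optimal placement and put $\psi_i=\cosh\theta/\sqrt{1+\|r_i\|^2}$ and $f_i=\psi_ir_i$. Equality holds in (6). Hence $Z_{ik}=\psi_i\psi_k$ and $(Z_j)_{ik}=e_j^T(f_1-f_i)\,e_j^T(f_1-f_k)$ satisfy (15), with objective $\sinh^2\theta$. ∎

Take a strictly feasible point of (14) whose value is as close to $\sinh^2\theta$ as desired. Since $\hat L_0>0$, the form $\psi^T\hat L\psi$ has a unique minimizer $\psi$ subject to $\psi_1=1$. It satisfies $(\hat L\psi)_i=0$ for $i\ge2$.

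All entries of $\psi$ are positive. Indeed, taking absolute values does not increase the form, so they are nonnegative. A zero entry would force its neighbours to vanish, and connectivity would then contradict $\psi_1=1$.

Replace $P$ by $-\psi^T\hat L\psi$. This number is no larger than $P$, and it is at least $-\mathbf 1^T\hat L\mathbf 1>0$. We then have

$$
\hat L\psi=-Pe_1. \tag{16}
$$

Let $\nu,\delta>0$, $u=[1\ \delta\ \cdots\ \delta]^T$ and $U=\operatorname{diag}(u)$. The proposed observer is

$$
\omega_i=0,\qquad\phi_{ik}=\pi,\qquad\kappa_{ik}=\frac{2\nu h_{ik}\sinh\lambda_{ik}}{P}\,\frac{\psi_k}{\psi_iu_i^2},\qquad c_j=\frac{\nu}{gu_j}. \tag{17}
$$

Unlike the observer of [1], it has no detunings, and each link carries the same phase shift in both directions. From (2),

$$
M_{\{i,k\}}=\frac1{2\sinh\lambda_{ik}}\,D\begin{bmatrix}\cosh\lambda_{ik}&-1\\-1&\cosh\lambda_{ik}\end{bmatrix}D .
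$$

Substituting (17) and using (16), we obtain

$$
\tilde M:=UMU=\nu e_1e_1^T+\frac\nu PL .
$$

For any $t>0$, direct multiplication shows that

$$
\Big(te_1e_1^T+\frac\nu PL\Big)^{-1}=\frac1t\mathbf 1\mathbf 1^T+\frac P\nu\begin{bmatrix}0&0\\0&L_0^{-1}\end{bmatrix}. \tag{18}
$$

The constraints in (14) give $(L_0^{-1})_{jj}\le1$.

We first compute the noise factors. We have $G=U(sU^2+\tilde M)^{-1}U$, and the outer factors $U$ cancel in (4). Applying (18) with $t=s+\nu$,

$$
\lim_{\delta\to0}F_j(s)\le\frac{s+\nu}{s}+\frac{(s+\nu)^2}{s\nu}P .
$$

For $\nu=s\sqrt{P/(1+P)}$, the right side equals $(\sqrt P+\sqrt{1+P})^2$. By Lemma 4,

$$
F^*(s)\le e^{2\theta}. \tag{19}
$$

We next bound the error constant. The matrix $M$ is positive definite, and its off-diagonal entries are nonpositive. Hence $e^{-Mt}$ has nonnegative entries. Also $Mu=\nu e_1$, so the coefficient of $z_p$ in $z_{oj}(t)$ is $1-\epsilon_j(t)$, where $\epsilon_j(t)=(e^{-Mt}u)_j/u_j$. This function starts at one, and it is nonnegative and nonincreasing. By (18),

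$$
\Big(\frac1T\int_0^T\epsilon_j\,dt\Big)^2\le\frac1T\int_0^\infty\epsilon_j\,dt=\frac{(\tilde M^{-1}U^2\mathbf 1)_j}{T}=\frac{\nu^{-1}+O(\delta^2)}{T}.
$$

By Remark 1 and (18), the noise in the time average has variance

$$
\frac{2c_j^2}{T^2}\int_0^T(T-t)(e^{-Mt})_{jj}\,dt\le\frac{2c_j^2(M^{-1})_{jj}}{T}\le\frac{2\nu(1+P)}{g^2T}.
$$

Thus $K\le\sigma^2/\nu+2\nu(1+P)/g^2+O(\delta^2)$. Choosing $\nu=g\sigma/\sqrt{2(1+P)}$ and letting $\delta\to0$ gives $K^*\le2\sqrt2\,(\sigma/g)\cosh\theta$.

The lower bound on $K^*$ follows from Theorem 1 and Lemma 1, since $\cosh2\theta\ge\cosh^2\theta$. On a tree, Lemma 3 and (19) give $e^{2\theta_1}\le F^*(s)\le e^{2\theta}\le e^{2\theta_1}$. This proves our main result.

**Theorem 2.** *For every connected graph, all link losses $\lambda_{ik}>0$ and all $s>0$,*

$$
\frac2\pi\,\frac\sigma g\cosh\theta\le K^*\le2\sqrt2\,\frac\sigma g\cosh\theta,\qquad\cosh2\theta\le F^*(s)\le e^{2\theta}.
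$$

*Observers of the form (17) meet either upper bound to within any positive tolerance. On a tree, $\theta$ is the number $\theta_1$ given by (10), and $F^*(s)=e^{2\theta}$.*

**Remark 2.** Suppose that every element must reach mean square error $\sigma^2/2$. With (17), any time greater than $4\sqrt2\cosh\theta/(g\sigma)$ suffices. By Theorem 1, a time of at least $\sqrt2\sinh\theta/(g\sigma)$ is needed even with switched mirrors, shaped averaging windows and squeezed or entangled cavity states. Together, these resources can save at most a factor $4\coth\theta$.

Theorem 2 also allows the graph to be optimized.

**Corollary 1.** *Let every link have the same loss $\lambda>0$. The smallest $K^*$ among connected graphs with $N$ nodes has order $(\sigma/g)N^{1/2}$. Among those with maximum degree at most $\Delta\ge3$, it has order*

$$
(\sigma/g)\,N^{\frac12+\frac{\lambda}{\ln(\Delta-1)}} .
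$$

*The implied constants depend only on $\lambda$ and $\Delta$. These orders are attained by a star and by a balanced tree, respectively.*

*Proof.* Let $l_i$ be the graph distance from node 1 to node $i$. Fix an integer $l\ge1$, let $\mathcal J=\{j:l_j\ge l\}$, and put

$$
f_i=\sqrt{\cosh\lambda-1}\sum_{j\in\mathcal J\setminus\{i\}}e_j,\qquad\psi_i=e^{-\lambda\max\{0,\,l-1-l_i\}}.
$$

On a link which meets $\mathcal J$, we have $\psi_i=\psi_k=1$ and $\|f_i-f_k\|^2\le2(\cosh\lambda-1)$. On any other link, $f_i=f_k$ and $|\ln(\psi_i/\psi_k)|\le\lambda$. By (6), the points $f_i/\psi_i$ form a placement. Hence

$$
\sinh^2\theta\ge|\mathcal J|(\cosh\lambda-1)e^{2\lambda(l-1)}.
$$

Taking $l=1$ gives the first lower bound. Under the degree restriction, at most $3(\Delta-1)^{l-1}$ nodes lie outside $\mathcal J$. For $N\ge6$, the largest $l$ which makes this number at most $N/2$ gives the second.

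By (10), a star centred at node 1 has $\sinh^2\theta=(N-1)\sinh^2\lambda$. In a tree with at most $\Delta-1$ children per node, (10) gives

$$
\sinh\theta_i\le\sqrt{\Delta-1}\,\big(e^\lambda\max_k\sinh\theta_k+\sinh\lambda\big).
$$

A balanced tree has height at most $1+\log_{\Delta-1}N$, and iterating this inequality completes the proof. ∎

## VI. The Chain of Cavities

We now return to the chain of [1], with its phases $\phi_{i,i+1}=\pi$ and $\phi_{i+1,i}=0$ and with loss $\lambda$ in every link. By (10), $\theta=(N-1)\lambda$. The link blocks are

$$
M_{\{i,i+1\}}=\tfrac12DRD,\qquad R=\begin{bmatrix}\tanh\lambda&\operatorname{sech}\lambda\\-\operatorname{sech}\lambda&\tanh\lambda\end{bmatrix}. \tag{20}
$$

Write $M=\Gamma+\imath H$ with $\Gamma$ and $H$ Hermitian. Then

$$
H=2\operatorname{sech}\lambda\;\tilde R_o+2(1-\operatorname{sech}\lambda)\operatorname{diag}(\omega_i),
$$

where $\tilde R_o$ is the Hermitian tridiagonal matrix with diagonal entries $\omega_i$ and superdiagonal entries $-\frac\imath4\sqrt{\kappa_{i,i+1}\kappa_{i+1,i}}$. For the designs in [1], the $\omega_i$ are positive, and $\tilde R_o>0$ is shown in the proof of [1, Lemma 1]. Thus all of these designs have $H>0$.

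Suppose now only that $H\ge0$, and define $\gamma>0$ by

$$
\sinh\gamma\tanh\gamma=\sinh\lambda. \tag{21}
$$

Note that $\gamma>\lambda$, and that $\gamma/\sqrt\lambda\to1$ as $\lambda\to0$. For $x\in\mathbb C^N$, let $\Sigma(x)=2\sum_i|H_{i,i+1}x_ix_{i+1}|$. Then

$$
x^\dagger\Gamma x\ge\Sigma(x)\sinh\lambda,\qquad\sum_iH_{ii}|x_i|^2\ge\Sigma(x). \tag{22}
$$

The first inequality follows from (20) and the arithmetic-geometric mean inequality. The second follows from $H\ge0$ by adjusting the phases of the $x_i$.

We may assume that $F_N(s)$ is finite. Let $x=x^{(N)}$ be the solution in (8), so that $sF_N(s)=s\|x\|^2+x^\dagger\Gamma x$. Put

$$
\tilde x_i=e^{-\gamma(i-1)}x_i\quad(i<N),\qquad\tilde x_N=0,\qquad\zeta=\sum_i\bar{\tilde x}_iH_{i+1,i}\tilde x_{i+1}.
$$

Multiplying row $i$ of (8) by $e^{-2\gamma(i-1)}\bar x_i$ and summing over $i<N$ gives

$$
\begin{aligned}
\Xi&:=s\|\tilde x\|^2+\tilde x^\dagger\Gamma\tilde x+\imath\Big(\sum_iH_{ii}|\tilde x_i|^2+e^\gamma\zeta+e^{-\gamma}\bar\zeta\Big)\\
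&\phantom{:}=-\imath e^{-2\gamma(N-2)}\,\bar x_{N-1}H_{N,N-1}x_N .
\end{aligned}
$$

Equation (21) says that $\sinh\lambda+\operatorname{sech}\gamma=\cosh\gamma$. Applying (22) to $\tilde x$, and using $\tilde x_1=1$ and $\Sigma(\tilde x)\ge2|\zeta|$, we obtain

$$
\operatorname{Re}\Xi+\operatorname{sech}\gamma\,\operatorname{Im}\Xi\ge s+2\big(|\zeta|\cosh\gamma+\operatorname{Re}\zeta-\sinh\gamma\operatorname{Im}\zeta\big)\ge s .
$$

Hence $|\Xi|\ge s/\sqrt2$. On the other hand, (22) applied to $x$ gives $|\Xi|\le e^{-2\gamma(N-2)}sF_N(s)/(2\sinh\lambda)$. Therefore

$$
F_N(s)\ge\sqrt2\,\sinh\lambda\;e^{2\gamma(N-2)}. \tag{23}
$$

We compare this bound with two explicit designs which keep the phases of [1]. Set $\kappa_{12}=2s$ and give all other mirrors a common rate $\kappa$. For real numbers $\chi_i$, set $\omega_1=\chi_1s/2$ and $\omega_i=\chi_i\kappa/4$ for $i\ge2$. Let $\Lambda=\operatorname{diag}(\sqrt{2s},\sqrt\kappa,\dots,\sqrt\kappa)$. As $\kappa\to\infty$,

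$$
2\Lambda^{-1}(sI+M)\Lambda^{-1}\to A:=e_1e_1^T+\imath\operatorname{diag}(\chi_i)+\sum_iR_i,\qquad F_j(s)\to\frac{\operatorname{Re}(A^{-1})_{jj}}{|(A^{-1})_{j1}|^2}, \tag{24}
$$

where $R_i$ is a copy of $R$ in rows and columns $i,i+1$. The Hermitian part of $A$ is at least $I\tanh\lambda$, so $A$ is invertible.

In the first design, $\chi_N=1$ and all other $\chi_i$ are zero. Gaussian elimination from either end of the chain iterates the map

$$
Y\mapsto\tanh\lambda+\frac{\operatorname{sech}^2\lambda}{Y+\tanh\lambda},
$$

which multiplies $(1-Y)/(1+Y)$ by $-e^{-2\lambda}$. From the left, the iteration starts at the fixed point $Y=1$. From the right, it starts at $Y=\imath$ and reaches node $j$ with a value $Y_j$ satisfying $\operatorname{Re}Y_j=\tanh(2\lambda(N-j))$. Thus

$$
(A^{-1})_{jj}=\frac1{1+Y_j},\qquad|(A^{-1})_{j1}|=e^{-\lambda(j-1)}|(A^{-1})_{jj}|,
$$

and (24) gives

$$
F_j(s)\to\frac{e^{2\lambda(N-1)}}{\cosh(2\lambda(N-j))}\le e^{2\lambda(N-1)} .
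$$

By Theorem 2, the value $e^{2\lambda(N-1)}$ is optimal.

In the second design, $\chi_i$ is $\operatorname{sech}\lambda$ times the degree of node $i$. Then $H$ is a sum of positive semidefinite link blocks. Let $x_i=(A^{-1})_{ji}/(A^{-1})_{j1}$. For $j\ge2$, the values $x_1$ and $x_2$ depend only on $\lambda$, and

$$
x_{i+1}-x_{i-1}=2(\sinh\lambda+\imath)x_i,\qquad 1<i<j .
$$

By (21), one characteristic root is $e^\gamma(\tanh\gamma+\imath\operatorname{sech}\gamma)$, so the two roots have moduli $e^{\pm\gamma}$. The limit of $F_j(s)$ in (24) equals $|x_j|^2\operatorname{Re}\big(1/(A^{-1})_{jj}\big)$. Moreover, $\operatorname{Re}(A^{-1})_{jj}\ge\tanh\lambda/\|A\|^2$, and $\|A\|$ is bounded independently of $N$. Hence this limit is $O(e^{2\gamma j})$, with a constant depending only on $\lambda$.

Together with (23) and Lemma 1, these two designs give our final result.

**Theorem 3.** *Consider the chain with the link phases of [1] and loss $\lambda>0$ in every link. Let $s>0$, and let $\gamma$ be defined by (21).*

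1. *The infimum of $\max_jF_j(s)$ over all mirror rates and detunings is $e^{2\lambda(N-1)}$. No other choice of link phases does better.*
2. *If $H\ge0$, as is the case for every design in [1], then for all mirror rates and output gains*

$$
F_N(s)\ge\sqrt2\,\sinh\lambda\;e^{2\gamma(N-2)},\qquad K\ge\frac{2\sigma}{\pi g}\sqrt{\sinh\lambda}\;e^{\gamma(N-2)}.
$$

3. *Among designs with $H\ge0$, the infimum of $\max_jF_j(s)$ has exact order $e^{2\gamma N}$, with constants depending only on $\lambda$.*

For example, if $e^{-2\lambda}=0.99$, then $\lambda\approx0.00503$ and $\gamma\approx0.0709$. For $N=200$, the optimal noise factor is about $7.39$, while the bound (23) exceeds $10^{10}$.
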